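# Fair User Association and Rate Adaptation over Block-Fading Links: Logarithmic Frames Lower the Regret Exponent from 2/3 to 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract**—In two-time-scale wireless scheduling, users are assigned to access points once per frame of $T$ slots and choose a rate in every slot. We ask what the fast time scale is worth when a link's capacity is constant within a frame and is redrawn between frames from an unknown law. The benchmark is then the best strategy for searching for the capacity within a frame. For $T=1$ this is online posted pricing, whose minimax regret over $K$ frames has exponent $2/3$ when the rate table is fine. We show that the exponent remains $2/3$ for $T=o(\log K)$ and is exactly $3/5$ for $\frac15\log_2K\le T\le K^{o(1)}$. This holds in every fixed network, for arbitrary capacity laws, and with zero fairness violation. For $T\ge K^{1/4}$, a simpler algorithm has regret $\widetilde O(T\sqrt K)$, which association alone can already force.

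**Index Terms**—User Scheduling, Rate Adaptation, Block Fading, Fairness, Minimax Regret.

## I. Introduction

A handover between access points (APs) is expensive, whereas a change of transmission rate is cheap. Wu, Zeng and Li [1] therefore fix the association for a frame of $T$ slots and adapt the rate in each slot. They obtain $O(\sqrt{K\log K})$ regret over $K$ frames, with the other parameters fixed, under per-user scheduling quotas.

Their analysis assumes independent slots. One fixed rate per link is then optimal, and fast adaptation only helps to find it sooner. In their trace-driven experiments, a transmission succeeds exactly when its rate is at most the capacity given by the current signal-to-noise ratio. If that capacity persists through the frame, fast adaptation also lets a user search for it.

The gain can be large. With a uniform capacity and $M$ evenly spaced rates, the best fixed rate delivers about $T/4$ per frame, while bisection delivers $T/2-O(\log M)$. The best search strategy, however, depends on the unknown law of the capacity.

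This raises our question: *how hard is it to learn the best within-frame strategy, and how does the answer depend on the frame length?* A longer frame has many more strategies, but it also gives several looks at one channel realization. The main contributions are as follows.

- We give a fair algorithm whose regret, up to factors polynomial in $T$, $\log K$ and the network size, is $\min\{\sqrt{MK},\,K^{3/5}+2^{-T/3}K^{2/3}\}$ (Proposition 1).
- We prove that the exponent $3/5$ is optimal, and that frames of $\Omega(\log K)$ slots are needed to go below $2/3$ (Proposition 2).
- We show that in long frames the size of the rate table does not affect the order of the regret, up to logarithms (Proposition 3).

*Note on Notation*: Intervals of rates are intersected with the rate table. The letter $C$ denotes a sufficiently large constant, absolute unless stated otherwise, which may change between occurrences.

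## II. Related Work

### A. Rate Adaptation and Posted Pricing

Bandit methods for rate selection (e.g., [2]) compete with the best fixed rate. Karp et al. [3] study the cost of probing for one unknown bandwidth, with no law to learn across frames.

The closest work concerns posted pricing, where rates are prices and the capacity is a buyer's valuation. Kleinberg and Leighton [4] proved the $\widetilde\Theta(K^{2/3})$ regret bound, and [5] treats finitely many valuations. Our lower bounds adapt the perturbed equal-revenue construction of [4]. Singla and Wang [6] post several prices per round to independent buyers, and the exponent for general laws is still $2/3$. The exponent $3/5$ is known under smoothness of the demand curve [7], which we do not assume.

Paes Leme et al. [8] separate threshold queries from full samples in pure exploration, and [9] studies bandits with paid observations. To our knowledge, the regret against the best adaptive sequence of thresholds applied to one draw has not been determined before.

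### B. Wireless Scheduling with Constraints

Virtual queues enforce quotas in [1], [10], [11]. We instead sample from an optimistic linear program, as in [12]. Our link index adds each rate learner's regret bound to its observed throughput, as in [13]. Both devices are known. The new part is the analysis of the fast time scale.

## III. System Model

There are $L$ APs, $N$ users and $d=LN$ links $e=(l,n)$. In each of $K\ge d$ frames, a schedule from $\mathcal S\subseteq\{0,1\}^d$ activates at most $S_{\max}$ links for $T\ge2$ slots. User $n$ has a quota $\lambda_n>0$, and we assume that
$$\mathcal X=\Big\{\mathbf x\in\operatorname{conv}\mathcal S:\ \sum_l x_{l,n}\ge\lambda_n\ \ \forall n\Big\}$$
is nonempty. No slack is required. As in [1], fairness is measured in expectation. An algorithm is *fair* if, under all channel laws, it serves each user $n$ in at least $\lambda_nK$ frames on average.

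The rate table is $0=r_0<r_1<\dots<r_M\le1$. In each frame, link $e$ has a hidden capacity $\Theta$ in the table, drawn independently from an unknown law $P_e$. A transmission at rate $c$ delivers $c$ if $c\le\Theta$ and nothing otherwise. The sender learns which occurred. This block-fading assumption is our departure from [1].

A *strategy* $\pi$ maps the feedback received so far in the frame to the next rate. It delivers $g_\pi(\theta)\in[0,T]$ when $\Theta=\theta$. Let $V(P)=\max_\pi\mathbb E_Pg_\pi$, and call $V(P)-\mathbb E_Pg_\pi$ the *gap* of $\pi$. The regret is
$$\mathrm{Reg}(KT)=K\max_{\mathbf x\in\mathcal X}\sum_ex_eV(P_e)-\mathbb E[\text{data delivered}].$$

It suffices to consider *trees* of height at most $T$. A node is the interval $[a,b]$ of capacities still possible. An internal node *probes* a rate $c\in(a,b]$ and has children $[a,c)$ and $[c,b]$. A leaf transmits at $a$ for the rest of the frame.

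To turn a strategy into a tree, delete the transmissions whose outcome is already known. Then append as many at the smallest capacity still possible. This preserves the information gained and does not lower $g_\pi$ anywhere.

Let $\mathcal C(\pi)$ be the set of probes of a tree, and let $F(c)=P(\Theta\ge c)$. The function $g_\pi$ is constant on leaves and vanishes at $0$. Hence
$$\mathbb E_Pg_\pi=\sum_{c\in\mathcal C(\pi)}\Delta_\pi(c)F(c),\qquad|\Delta_\pi(c)|\le T,\tag{1}$$
where $\Delta_\pi(c)$ is the jump of $g_\pi$ at $c$. The leaf reached reveals $\mathbb 1\{\Theta\ge c\}$ for every $c\in\mathcal C(\pi)$.

## IV. Algorithm Design and Performance Analysis

A tree can have $2^T-1$ probes, so (1) could amplify estimation errors exponentially. The next two lemmas, proved in Appendix A, prevent this. To *thin* the table at width $\sigma$ is to keep only the smallest rate in each cell $[i\sigma,(i+1)\sigma)$. After thinning, we regard $\Theta$ as rounded down to a kept rate.

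**Lemma 1.** *Thinning at width $\sigma$ lowers $V(P)$ by at most $T\sigma$.*

**Lemma 2.** *If $r_1\ge\sigma$, then every law has an optimal tree with at most $D=CT^4\log(2/\sigma)$ probes.*

Put $\iota=C\log(dKT)$ and
$$\Psi(h)=h^{3/5}+2^{-T/3}h^{2/3},\qquad\Phi(h)=\min\{\sqrt{Mh},\Psi(h)\}.$$
Each link runs its own rate learner during the frames in which it is active. The scheduler uses a bound $B(h)$ on that learner's total gap over $h$ frames.

**Algorithm 1 (Association and Scheduling).** A link that has been active in $h$ frames, with average delivery $\bar g$, has index
$$W_e=\min\{T,\ \bar g+T\sqrt{\iota/h}+B(h)/h\}.$$
Set $W_e=T$ if $h=0$. In each frame, maximize $\mathbf W\cdot\mathbf x$ over $\mathcal X$ and draw a schedule with mean $\mathbf x$.

The rate learner exploits the fact that two probes in one frame see the same $\Theta$. They *measure* an interval $I$, that is, they reveal $\mathbb 1\{\Theta\in I\}$, whose variance is at most $P(I)$. One frame can measure any $2^{T-2}$ intervals, because their endpoints fit in one tree.

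Small differences of $F$ are thus cheap to learn. Surveying $F$ to accuracy $\epsilon$ relative to $A$ well-placed *anchors* takes about $\epsilon^{-2}(1/A+2^{-T})$ frames. Learning $F$ at the anchors while transmitting costs about $\sqrt{AK}$. When $2^T\ge A$, these costs balance $\epsilon K$ at $A=K^{1/5}$ and $\epsilon=K^{-2/5}$.

**Algorithm 2 (Survey-and-Anchor Rate Adaptation).** Restart in blocks of $h=1,2,4,\dots$ active frames.

If $\sqrt{Mh}\le\Psi(h)$, thin at width $1/h$, set $z(y)=y$, $\hat o(y)=0$ and $\omega=0$, and go to Step 3.

Otherwise, let $\epsilon=2^{-J}$ be the smallest power of two that is at least $\max\{h^{-2/5},(2^Th)^{-1/3}\}$. Thin at width $\epsilon$, and set $j_0=\lceil J/2\rceil$ and $\omega=2J\epsilon$.

1. Measure each singleton $\{y\}$ in $\lceil\iota/\epsilon\rceil$ frames, obtaining the frequency $\hat p(y)$. Put $q(y)=2\hat p(y)+4\epsilon$. Let $\mathcal Z_j$ consist of $\infty$ and the rates $z$ for which $(q[0,z),q[0,z]]$ contains a multiple of $2^{-j}$. Let $y^{(j)}$ be the least member of $\mathcal Z_j$ that is at least $y$.

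2. For $j_0\le j<J$ and $z\in\mathcal Z_{j+1}$, measure $[z,z^{(j)})$ in $\lceil\iota2^{-j}/\epsilon^2\rceil$ frames. The anchor of $y$ is $z(y)=y^{(j_0)}$. Its offset $\hat o(y)$ is the sum, over these $j$, of the frequencies of $[y^{(j+1)},y^{(j)})$.

3. Let $H_z$ be the number of samples recorded for anchor $z$, and let $\bar Y_z$ be their mean (zero if there are none). Put
$$\hat F(y)=\bar Y_{z(y)}+\hat o(y),\qquad w(y)=2\omega+\sqrt{\iota/\max\{H_{z(y)},1\}}.$$
In each remaining frame, play a tree with at most $D$ probes that maximizes
$$U(\pi)=\sum_{c\in\mathcal C(\pi)}\big(\Delta_\pi(c)\hat F(c)+Tw(c)\big).$$
For each anchor of a probe of this tree, take its smallest such probe $c$ and record $\mathbb 1\{\Theta\ge c\}-\hat o(c)$.

The first part of $U(\pi)$ is the integral of $g_\pi$ against the signed measure with tail $\hat F$. Hence Step 3 is a polynomial-time dynamic program over the interval, the slots left and the probes left.

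**Proposition 1 (Fairness and Cumulative Regret).** *With $B(h)=CT^5\iota^2\Phi(h)$, Algorithms 1 and 2 have zero cumulative fairness violation after every frame. For every rate table and all laws,*
$$\mathrm{Reg}(KT)=O\big(T^5\iota^2\,d\,\Phi(S_{\max}K/d)\big).$$

*Proof:* The survey estimates $F(y)-F(z(y))$ for all $y$. This leaves one unknown per anchor, and every tree samples the unknowns on which its value depends. Appendix B gives the details. ∎

**Proposition 2 (Lower Bounds).** *Let $r_m=m/M$. There is a constant $C$, depending only on $\mathcal X$, such that every fair algorithm has worst-case regret at least*

1. $C^{-1}T^{-9/2}\min\{\sqrt{MK},K^{3/5}\}$, *if $M\ge CT^4$ and $K\ge CT^{10}$;*
2. $C^{-T}\min\{\sqrt{MK},K^{2/3}\}$, *if $M,K\ge C^T$.*

*Proof:* We build laws with many tied optimal trees, under which separating several candidate rates in one frame has a cost. Appendix C gives the details. ∎

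**Corollary 1.** *Fix the network and the quotas. Let $r_m=m/M$ with $M=K^{\beta+o(1)}$ and $\beta>0$. As $K\to\infty$, the minimax regret of fair algorithms is $K^{\alpha+o(1)}$, where*
$$\alpha=\begin{cases}\min\{(1+\beta)/2,\ 2/3\},&T=o(\log K),\\[2pt]\min\{(1+\beta)/2,\ 3/5\},&\frac15\log_2K\le T\le K^{o(1)}.\end{cases}$$

This follows from the two propositions, since $2^{-T/3}K^{2/3}\le K^{3/5}$ in the second case.

**Remarks 1.** The two cases differ only for tables with more than about $K^{1/5}$ rates. For a single link, the corollary is also a statement about pricing. If each truthful buyer stays for logarithmically many purchases, the exponent $2/3$ of [4] falls to $3/5$, even though the benchmark now prices adaptively.

## V. Low-Complexity Algorithm Design

In long frames, a learner can afford to find $\Theta$ by bisection and then solve one dynamic program per block. This also avoids the factor $T^5$.

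**Algorithm 3 (Bisect and Commit).** In a block of $h=1,2,4,\dots$ active frames, put $\epsilon=\min\{1,(T/h)^{1/3}\}$ and thin at width $\epsilon/T$. Find $\Theta$ by bisection in the first $\min\{h,\lceil T/\epsilon^2\rceil\}$ frames. Then play a tree that is optimal for the empirical law.

**Proposition 3 (Long Frames).** *Let $T\ge\log_2K$. With $B(h)=C\iota^2T^{1/3}h^{2/3}$, Algorithms 1 and 3 have zero cumulative fairness violation after every frame. For every rate table and all laws,*
$$\mathrm{Reg}(KT)=O\Big(T\sqrt{\iota dS_{\max}K}+\iota^2(dT)^{1/3}(S_{\max}K)^{2/3}\Big).$$
*If also $T\ge(S_{\max}K/d)^{1/4}$, this is $O(\iota^2T\sqrt{dS_{\max}K})$.*

*Proof:* The loss of an optimal tree is a mixture of interval indicators whose standard deviations sum to $\widetilde O(\sqrt T)$. Appendix D gives the details. ∎

**Remarks 2.** The last bound is tight up to logarithms, even with one rate. Take one AP that serves one of $N\ge4$ users per frame, with $\sum_n\lambda_n\le1/2$. Let capacities lie in $\{0,1\}$ and be fair coins, except that one user has bias $\epsilon$, a small multiple of $\sqrt{N/K}$. The benchmark gives that user half the frames. By the standard argument of [14], any algorithm gives it at most $3K/8$ frames on average over its identity. The regret is therefore $\Omega(T\sqrt{NK})$.

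## VI. Conclusion

Under block fading, the frame length changes the minimax exponent of rate adaptation. Logarithmically many slots are necessary and sufficient to move it from $2/3$ to $3/5$. Two gaps remain. We have not determined the exponent when $T$ is a small constant times $\log K$. Our bounds also differ by powers of $T$ when $T$ lies between $K^{o(1)}$ and $K^{1/4}$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Rounding rates down would change the feedback, so we simulate instead. For each cell, privately draw a point from $P$ conditioned on that cell (any point of the cell if it has probability zero). Let $\widetilde\Theta$ be the point drawn for the cell containing $\Theta$. It has law $P$.

Run an optimal strategy against $\widetilde\Theta$. Suppose it requests rate $c$.

- If $c$ is at most the point drawn for its cell, transmit the kept rate of that cell.
- Otherwise, transmit the next kept rate, or report a failure if there is none.

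The outcome is $\mathbb 1\{\widetilde\Theta\ge c\}$, and a success delivers at least $c-\sigma$. Some fixed choice of the private draws does at least as well as their average. ∎

*Proof of Lemma 2:* There are finitely many trees, so by continuity we may assume that $P$ has full support. Fix an optimal tree. Put $\xi=1/(3T^2)$, and call $[a,b]$ *narrow* if $b\le(1+\xi)a$. Descendants of narrow nodes are narrow.

We claim that the success child of a narrow internal node is a leaf. Suppose not. Following successes, we find a narrow node $[a,b]$ with $a>0$ that probes $c$, then probes $c'$ after a success, and reaches a leaf after a second success. Let $t$ slots remain at this node, and put $x=P[c,c')>0$ and $y=P[c',b]$.

First, make $[c,b]$ a leaf. Capacities in $[c',b]$ lose at most $T(c'-c)$. Those in $[c,c')$ avoid a failure and gain at least $(t-1)a-(t-2)b\ge a/2$. Optimality gives
$$xa/2\le T(c'-c)y.$$

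Second, probe $c'$ in place of $c$. Stay at $c'$ after a success, and run the old failure subtree otherwise. Capacities below $c$ are unaffected, and those in $[c',b]$ gain $c'-c$. Those in $[c,c')$ received at most $(t-1)b$ and now receive at least $(t-1)a$. Optimality gives
$$(c'-c)y\le T\xi ax.$$
Together these imply $1/2\le T^2\xi=1/3$, which proves the claim.

Hence the subtree of a narrow node has at most $T$ probes. The non-narrow nodes at one depth are disjoint, so they number at most $1+\ln(1/\sigma)/\ln(1+\xi)$. There are thus $O(T^3\log(2/\sigma))$ non-narrow nodes and maximal narrow nodes in all. ∎

## Appendix B: Proof of Proposition 1

The capacities seen by a link in its successive active frames are i.i.d. We use Azuma's inequality and Bernstein's inequality. By the latter, a frequency $\hat p$ from $n$ samples satisfies
$$|\hat p-p|\le\sqrt{2p\iota/n}+\iota/n\tag{2}$$
with probability at least $1-2e^{-\iota}$. Only polynomially many such bounds are used. They therefore hold together with probability at least $1-1/(dK)$, and we call this the *good event*.

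**Lemma 3.** *Let $B$ be concave, with $B(h)/\sqrt h$ nondecreasing. Suppose that, on the good event, every link has total gap at most $B(h)$ in its first $h$ frames, for all $h\le K$. Then Algorithm 1 has zero violation after every frame, and*
$$\mathrm{Reg}(KT)=O\big(T\sqrt{\iota dS_{\max}K}+d\,B(S_{\max}K/d)\big).$$

*Proof:* Each schedule has conditional mean in $\mathcal X$, which gives fairness. By Azuma's inequality, on the good event,
$$V(P_e)\le W_e\le V(P_e)+2T\sqrt{\iota/h}+B(h)/h.$$
So the benchmark in a frame is at most $\mathbf W\cdot\mathbf x$, which is the conditional mean of the total index of the active links. The complement of the good event costs $O(T)$ in all.

Suppose link $e$ is active in $h_e$ frames. Its index errors and gaps sum to $O(T\sqrt{\iota h_e}+B(h_e))$, because $\sum_{i\le h}B(i)/i\le2B(h)$. Now use concavity and $\sum_eh_e\le S_{\max}K$. ∎

It remains to bound the total gap in one block by $O(T^5\iota^2\Phi(h))$ on the good event. Gaps are nonnegative and $\Phi(h)/\sqrt h$ is nondecreasing, so summing over blocks costs only a constant factor. Thinning costs $O(T\Phi(h))$ by Lemma 1. Below, $P$ is the law of the rounded capacity.

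*Accuracy of the survey.* In Step 1, (2) gives $|\hat p(y)-P(y)|\le P(y)/2+2\epsilon$. Hence
$$P(y)\le q(y)\le3P(y)+8\epsilon.$$
At most $2/\epsilon$ rates are kept, so $q$ has mass at most $19$ and $|\mathcal Z_j|\le20\cdot2^j$.

The sets $\mathcal Z_j$ are nested, and $\mathcal Z_J$ contains every kept rate since $q\ge4\epsilon$. Also $q[y,y^{(j)})<2^{-j}$, because the corresponding range of cumulative mass contains no multiple of $2^{-j}$. By (2), each frequency in Step 2 therefore has error at most $\sqrt2\,\epsilon+2^j\epsilon^2\le2\epsilon$.

The intervals $[y^{(j+1)},y^{(j)})$ partition $[y,z(y))$. With $F(\infty)=0$, we obtain
$$|\hat o(y)-(F(y)-F(z(y)))|\le\omega.\tag{3}$$

*Length of the survey.* Measuring $2^{T-2}$ intervals at a time, Steps 1 and 2 take
$$O\Big(\frac\iota\epsilon\Big(1+\frac{2^{-T}}\epsilon\Big)+\sum_{j=j_0}^{J-1}(1+2^{j-T})\frac{\iota2^{-j}}{\epsilon^2}\Big)=O\big(\iota^2(\epsilon^{-3/2}+2^{-T}\epsilon^{-2})\big)$$
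frames. By the choice of $\epsilon$, this is $O(\iota^2\epsilon h)=O(\iota^2\Phi(h))$. Each of these frames has gap at most $T$.

The number of anchors is $A=O(\epsilon^{-1/2})$, so $\sqrt{Ah}=O(\epsilon h)=O(\Phi(h))$. If the survey is skipped, then (3) is trivial and $A\le M+1$, so again $\sqrt{Ah}=O(\Phi(h))$.

*Step 3.* By (3), each sample recorded for $z$ has conditional mean within $\omega$ of $F(z)$. Azuma's inequality gives $|\hat F(y)-F(y)|\le w(y)$. By (1),
$$\mathbb E_Pg_\pi\le U(\pi)\le\mathbb E_Pg_\pi+2T\sum_{c\in\mathcal C(\pi)}w(c).$$
By Lemma 2, the tree played has gap at most $2TD\max_{c\in\mathcal C(\pi)}w(c)$.

Charge each frame to the least-sampled anchor of its tree. The $i$-th frame charged to $z$ has $H_z\ge i-1$. By Cauchy–Schwarz, the gaps sum to at most
$$2TD\big(2\omega h+3\sqrt{\iota Ah}\big)=O(T^5\iota^2\Phi(h)).$$
Lemma 3 completes the proof. ∎

## Appendix C: Proof of Proposition 2

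Fix a link $e$ with $x^*=\max_{\mathbf x\in\mathcal X}x_e>0$, and give every other link capacity zero. The mean schedule of a fair algorithm lies in $\mathcal X$. So it activates $e$ in at most $x^*K$ frames on average.

Let $c_0<\dots<c_G$ be consecutive support points of a law $P$. A strategy *splits* $i$ if it receives different feedback at $c_{i-1}$ and $c_i$.

**Lemma 4.** *Let $0<\kappa\le1$ and $\gamma>0$. Suppose that:*

- *(a) $P(c_0),P(c_G)\ge\kappa$, and $P(c_i)\ge\kappa/G$ for all $i$;*
- *(b) for each $i\ge1$, some optimal strategy has $g_\pi(c_i)-g_\pi(c_{i-1})\ge\kappa$;*
- *(c) every strategy that splits $s\ge2$ indices has gap at least $\gamma(s-1)$.*

*If $16T/(x^*\kappa)\le G\le K^{1/3}$, then every fair algorithm has worst-case regret at least*
$$\min\Big\{\frac{\gamma K}G,\ \frac{(x^*)^2\kappa^{5/2}}{24T}\sqrt{GK}\Big\}.$$

*Proof:* Put $\eta=x^*\kappa/T$ and $\epsilon=(\eta/12)\sqrt{\kappa G/K}$, so that $\epsilon\le\kappa/(2G)$. Obtain $P_i$ from $P$ by moving mass $\epsilon$ from $c_{i-1}$ to $c_i$.

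One frame's feedback has the same law under $P$ and $P_i$ unless its strategy splits $i$. In that case two feedback classes, of masses $p$ and $p'$, change by $\epsilon$. Bounding the KL divergence by $\chi^2$ gives $3\epsilon^2/\min\{p,p'\}$.

If only $i$ is split, these classes contain $c_0$ and $c_G$, so $p,p'\ge\kappa$. In any case $p,p'\ge\kappa/G$. By (c), a strategy of gap $\Gamma$ splits at most $1+\Gamma/\gamma$ indices, and its divergences sum over $i$ to at most
$$\frac{3\epsilon^2}\kappa+\frac{6\epsilon^2G\,\Gamma}{\kappa\gamma}.$$

The regret under $P$ is at least the expected total gap, so assume that the latter is below $\gamma K/G$. Let $H_i$ count the frames that split $i$. Let $\mathrm{KL}_i$ be the divergence from the law of the whole history under $P$ to its law under $P_i$. The chain rule gives
$$\sum_i\mathrm{KL}_i\le9\epsilon^2K/\kappa,\qquad\sum_i\mathbb E_PH_i\le2K.$$
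For some $i$, both terms are at most twice their averages. By Pinsker's inequality,
$$\mathbb E_{P_i}H_i\le\frac{4K}G+3\epsilon K\sqrt{\frac K{\kappa G}}\le\frac{\eta K}2.$$

By (b), $V(P_i)\ge V(P)+\kappa\epsilon$. Under $P_i$, a strategy earns at most $V(P)$ if it does not split $i$, and at most $V(P)+T\epsilon$ if it does. The regret under $P_i$ is therefore at least
$$x^*K\kappa\epsilon-T\epsilon\eta K/2=x^*\kappa\epsilon K/2,$$
which is the second term of the bound. ∎

We use two reductions. First, rounding rates up to the support of $P$ preserves feedback and cannot lower the reward. So (c) need only be checked for trees on the support. Second, suppose the support consists of integer multiples of a unit, at most $M_0\le M$ units in size. We embed it in the table by sending the unit to $\lfloor M/M_0\rfloor/M\ge1/(2M_0)$.

*Part 1.* Put $\rho=1/(8T^2)$, $u_0=0$ and $u_i=\rho(1+i/G)$ for $1\le i\le G$. Let $P$ be supported on the points $c_i=1+u_i$, with
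$$F(c_i)=\frac1{1+Tu_i}\ge\frac12.$$
Then $P(c_0)\ge T\rho/2$, $P(c_G)\ge1/2$ and $P(c_i)\ge T\rho/(4G)$. Also $P[c_i,c_j)\le T(u_j-u_i)$.

A tree whose only probe is $c_i$ earns $Tc_iF(c_i)+(T-1)(1-F(c_i))=T$. So does the tree with no probes. The jump of the former at $c_i$ is at least $1$.

Now take a tree with $s\ge1$ probes. Let $1+u^-$, $1+u^0$ and $1+u^+$ be its smallest, first and largest probes, and put $F^+=F(1+u^+)$. Measure the reward relative to $1$ per slot, so that a failure counts $-1$ and a success at $1+u$ counts $u$.

- Capacities of at least $1+u^+$ earn at most $Tu^+-(u^+-u^0)$.
- All other capacities fail at least once. If $u^-<u^0$, then $c_0$ fails at least twice.
- Among these other capacities, only those in $[1+u^-,1+u^+)$ collect positive terms. They collect at most $2T\rho$ each.

We have $Tu^+F^+=1-F^+$ and $P(c_0)\ge(u^0-u^-)/2$. The value of the tree minus $T$ is therefore at most
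$$-\tfrac12(u^+-u^0)-\tfrac12(u^0-u^-)+2T^2\rho\,(u^+-u^-)=-\tfrac14(u^+-u^-)\le-\frac{(s-1)\rho}{4G}.$$
In particular $V(P)=T$, and the one-probe trees are optimal.

Embed with unit $\rho/G$ and $M_0=16T^2G$, which scales rewards by at least $1/4$. Lemma 4 applies with $\kappa=1/(32T)$ and $\gamma=1/(128T^2G)$. Choose
$$G=\lfloor\min\{K^{1/5},\,M/(16T^2)\}\rfloor.$$
The hypotheses on $M$ and $K$ make $G$ admissible. Since $K/G^2\ge\sqrt{GK}$, the regret is at least $C^{-1}T^{-7/2}\sqrt{GK}$. This proves Part 1.

*Part 2.* We make the first $T-1$ slots too valuable to spend on the candidates. Let $c_0=1$ and $c_i=2+i/G$ for $1\le i\le G$. Let $Q_1$ be the law on these points with $Q_1(\Theta\ge c_i)=1/c_i$. Its atoms have mass at least $1/(9G)$, and its two end atoms have mass at least $1/3$. With one slot, every $c_i$ is optimal.

For $2\le t\le T$, form the measure $Q_t$ by adding a unit atom at $b_t=4^t$ to $Q_{t-1}$. Then $Q_{t-1}$ is supported in $[0,b_t/4]$, and $\int\theta\,dQ_{t-1}\le b_t/3$. Write $V_t(Q)$ for the unnormalized optimal value with $t$ slots.

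Against $Q_t$ with $t$ slots, starting at $b_t$ achieves $tb_t+V_{t-1}(Q_{t-1})$. Any other start achieves at most
$$b_t/4+(t-1)b_t+V_t(Q_{t-1})\le tb_t+V_{t-1}(Q_{t-1})-5b_t/12,$$
because the last slot adds at most $\int\theta\,dQ_{t-1}$.

By induction, a tree for $Q_T$ has gap at least $1$ unless it probes $b_T,\dots,b_2$ in order along its all-failure path. A tree that does so has one slot left for $Q_1$, and splits at most one index. Using that slot at $c_i$ is optimal and gives a jump of at least $1$. Every strategy splits fewer than $2^T$ indices, so (c) holds with $2^{-T}$ before normalization.

Take $P=Q_T/T$, and embed with unit $1/G$ and $M_0=4^TG$. Lemma 4 applies with $\kappa=4^{-T}/(9T)$ and $\gamma=8^{-T}/(2T)$. Choose
$$G=\lfloor\min\{K^{1/3},\,4^{-T}M\}\rfloor,$$
which is admissible when $M,K\ge C^T$. Since $K/G\ge\sqrt{GK}$, Part 2 follows. ∎

## Appendix D: Proof of Proposition 3

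The thinned table has $M'\le T/\epsilon<2^T$ positive rates, where we use $K\le2^T$. So bisection takes at most $\nu=\lceil\log_2(M'+1)\rceil\le T$ slots, and $\nu=O(\iota)$. Define the loss $\ell_\pi(\theta)=T\theta-g_\pi(\theta)$. Bisecting from any node incurs a further loss of at most $\nu\theta$.

**Lemma 5.** *If the tree $\pi$ is optimal for $P$, then $\ell_\pi=\int\mathbb 1_I\,d\mu(I)$ for a measure $\mu$ on intervals. This measure has mass at most $T+M'$, and*
$$\int\sqrt{P(I)}\,d\mu(I)\le3(\nu+1)^{3/2}\sqrt T.$$

*Proof:* Let $c_t(\theta)$ be the rate used in slot $t$, and let $\phi(\theta)$ be the number of failures. Then
$$\ell_\pi(\theta)=\sum_t\int_0^1\mathbb 1\{c_t(\theta)<y\le\theta\}\,dy+\theta\phi(\theta).$$

Consider the first term. For fixed $t$ and $y$, at most one node $[a,b]$ occupied in slot $t$ has $a<y\le b$. So the set in the indicator is empty or equals $[y,b]$. These intervals have total weight $T$, and their probabilities integrate to at most $\mathbb E_P\ell_\pi\le\nu$. By Cauchy–Schwarz they contribute at most $\sqrt{T\nu}$.

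For the second term, let $\mathcal V_f$ be the set of internal nodes entered directly after the $f$-th failure. The set $\mathcal V_0$ consists of the root, if it is internal. For $v=[a_v,b_v]\in\mathcal V_f$, the capacities that fail again form an interval $I_v$, namely $v$ without its rightmost leaf. Hence
$$\theta\phi(\theta)=\sum_f\sum_{v\in\mathcal V_f}\int_0^{b_v}\mathbb 1\{\theta\in I_v\cap[y,1]\}\,dy,$$
with total weight at most $M'$.

Making $v$ a leaf cannot reduce the loss, so
$$\mathbb E[\Theta;I_v]\le T\,\mathbb E[\Theta-a_v;v]\le T(1-a_v/b_v)\,\mathbb E[\Theta;v].$$
By Cauchy–Schwarz, $v$ contributes at most
$$\sqrt{b_v\,\mathbb E[\Theta;I_v]}\le\sqrt{T(b_v-a_v)\,\mathbb E[\Theta;v]}.$$
Put $m_f=\mathbb E[\Theta;\phi\ge f]$. The nodes of $\mathcal V_f$ are disjoint, so together they contribute at most $\sqrt{Tm_f}$.

Switching to bisection after the $f$-th failure cannot reduce the loss either. This gives $\sum_{j>f}m_j\le\nu m_f$. The tails $\sum_{j\ge f}m_j$ therefore start at no more than $\nu+1$ and contract by the factor $\nu/(\nu+1)$. Thus $\sum_f\sqrt{m_f}\le2(\nu+1)^{3/2}$. ∎

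Suppose the block reaches its commit phase. Let $\hat P$ be the empirical law of its $n\ge T/\epsilon^2$ samples. On the good event, (2) implies that every interval satisfies
$$|\hat P(I)-P(I)|\le C\Big(\sqrt{\min\{P(I),\hat P(I)\}\,\iota/n}+\iota/n\Big).$$
Apply Lemma 5 to a tree optimal for $P$, and to the chosen tree, which is optimal for $\hat P$. For each of them,
$$|\mathbb E_P\ell_\pi-\mathbb E_{\hat P}\ell_\pi|=O\big(\iota^2\sqrt{T/n}+\iota(T+M')/n\big)=O(\iota^2\epsilon).$$
The chosen tree thus has gap $O(\iota^2\epsilon)$ on the thinned table.

Thinning costs at most $\epsilon$ per frame, and each bisection frame costs at most $\nu$ more. The block's total gap is therefore $O(\iota^2T^{1/3}h^{2/3})$. Summing over blocks and applying Lemma 3 completes the proof. ∎
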